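# The cost of a unit normalizing constant for continuous associated-kernel density estimators

Claude

*Autonomous unpublished manuscript*

The total mass $C_n$ of an associated-kernel density estimator usually differs from 1. One may divide by $C_n$, or look for a kernel with $C_n=1$. We show that these two remedies are not equivalent. We consider nonnegative, non-random kernels and densities on $[0,1]$ with a bounded Lipschitz derivative, and we measure the maximal root mean squared error at each point. After division by $C_n$, one associated kernel attains at every point the best order that an unnormalized estimator can reach there. Every kernel with $C_n=1$ misses this order somewhere by a factor of order $n^{1/25}$, and this is sharp. More generally, if $C_n$ must lie within $\eta$ of 1 in $\mathbb L^2$, the smallest factor has order $\min\{n^{1/25},\,1+(n^{-2/5}/\eta)^{1/9}\}$. Within a class of monotone error profiles, we characterize those attainable with $C_n=1$. Finally, the constraint costs a factor $(\log n)^{1/5}$ under $\mathbb L^5$ loss, but nothing in the rate of the mean integrated squared error.

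*MSC2020 subject classifications:* Primary 62G07; secondary 62G20, 41A36.

*Keywords and phrases:* Asymmetric kernel, doubly stochastic kernel, edge effect, lower bound, normalizing constant.

## 1. Introduction.

Near an edge of the support, a symmetric kernel of fixed shape gives a biased density estimate. The beta and gamma kernels of Chen [3, 4] address this by changing shape with the target point, while staying nonnegative. They belong to the following class; see Kokonendji and Libengué Dobélé-Kpoka [14].

**DEFINITION 1.1.** *A family of probability densities $K_{x,h}$, indexed by a target $x\in\mathbb T$ and a bandwidth $h$, is an associated kernel if $x$ lies in the support of $K_{x,h}$ and a variable $Z_{x,h}$ with this density satisfies*
$$A(x,h):=\mathbb E[Z_{x,h}]-x\to0,\qquad B(x,h):=\operatorname{Var}(Z_{x,h})\to0\qquad(h\to0).$$

Given i.i.d. observations $X_1,\dots,X_n$ with density $f$ on $\mathbb T$, the unnormalized estimator, its mass and the normalized estimator are
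$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad C_n=\int_{\mathbb T}\widetilde f_n(x)\,dx,\qquad \widehat f_n=\frac{\widetilde f_n}{C_n}.\tag{1.1}$$
Our starting point is the following result of Esstafa, Kokonendji and Ngô. It is not used in the proofs.

**THEOREM 1.2.** [7, Propositions 3.4 and 3.7] *Under the assumptions of [7] on the density, the kernel and the bandwidth, $C_n\to1$ in $\mathbb L^4$. If moreover $\mathbb T$ is compact, the mean integrated squared error of $\widehat f_n$ is at most that of $\widetilde f_n$ plus $o(1)$.*

The same authors call an estimator *normalized by construction* when its kernel gives $C_n=1$. On their insurance data, three such estimators fit less well than the normalized lognormal one. This suggests a question. Is $C_n\ne1$ a flaw that a better kernel would remove, or does a good kernel need it?

Earlier work treats particular kernels. Gouriéroux and Monfort [8] and Cherfaoui et al. [5] compare division by $C_n$ with the normalization of each summand. Jones and Henderson [13] and Hoffmann and Jones [10] study estimators that integrate to one because the kernel is a density in the target. Hallberg Szabadváry [9] expands $\mathbb E[C_n]$ for a modified beta kernel. Bertin and Klutchnikoff [1] show that, for twice differentiable densities, the beta kernel is minimax under $\mathbb L^p$ loss exactly when $p<4$; see Ouimet [16] for the gamma kernel. We know of no earlier bound, over all kernels, on the cost of forcing $C_n$ towards 1.

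We determine this cost on $\mathbb T=[0,1]$, for densities with a bounded Lipschitz derivative. A kernel whose pointwise error has the best order everywhere must have $C_n-1$ of order $n^{-2/5}$, and dividing by this $C_n$ does not change the order of the error. Any smaller order of $C_n-1$ is paid for in accuracy, and we find the exact exchange rate.

All results concern orders of magnitude, and the lower bounds are for nonnegative, non-random kernels. Signed kernels and nonlinear corrections, which can reach the order $n^{-2/5}$ up to the edge (Jones [11], Jones and Foster [12]), are outside their scope.

Section 2 fixes the setting and introduces the kernels behind the upper bounds. Section 3 states the results, and Section 4 applies them to familiar estimators. The longer proofs are in Section 5.

## 2. Assumptions and settings.

Let $\mathbb T=[0,1]$ and fix $L>0$.

**(H₀)** The density $f$ belongs to the class $\mathcal F$ of $C^1$ densities on $[0,1]$ with $|f'|\le L$ and $|f'(x)-f'(y)|\le L|x-y|$.

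**(H₁)** A *kernel* is any measurable function $K:[0,1]^2\to[0,\infty)$. It may depend on $n$, but not on the data.

We use (1.1) with $K(x,y)$ in place of $K_{x,h_n}(y)$, and write $A(x)$ for $A(x,h_n)$. Our lower bounds hold under (H₁) alone, while the upper bounds are attained by associated kernels. Note that $f\le1+L$ on $\mathcal F$ and that
$$C_n=\frac1n\sum_{i=1}^nm(X_i),\qquad m(y):=\int_0^1K(x,y)\,dx .$$
Thus $C_n=1$ almost surely for all $f\in\mathcal F$ exactly when $m=1$ almost everywhere. We then simply write $C_n=1$.

For an estimator $g_n$ and $q\ge2$, put
$$R_{n,q}(g_n,x)=\sup_{f\in\mathcal F}\big(\mathbb E|g_n(x)-f(x)|^q\big)^{1/q},\qquad R_n=R_{n,2}.$$
From now on $h=n^{-1/5}$, $\varepsilon=n^{-1/3}$ and $\delta(x)=\min(x,1-x)$. Define
$$\omega(x)=\min\{h,\max(\varepsilon,\delta(x))\},\qquad \rho_n^\star(x)=\{n\,\omega(x)\}^{-1/2}.$$
The function $\rho_n^\star$ equals $n^{-1/3}$ at the edges and $n^{-2/5}$ when $\delta(x)\ge h$. Also $\int_0^1\rho_n^\star\le5h^2$.

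We assume that $n\ge n_0(L)$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$ and $q$.

**EXAMPLE 2.1** (Spline kernels). Take knots $0=t_0<\dots<t_{2N}=1$ and nodes $0=\xi_0<\dots<\xi_{2N}=1$, both symmetric about $1/2$. Set
$$w_j=t_j-t_{j-1},\qquad d_j=w_{j+1}-w_j,\qquad s_j=\xi_j-t_j,$$
with $w_0=w_{2N+1}=0$ and $s_{-1}=s_{2N+1}=0$. Then $s_0=s_N=d_N=0$. We require:

**(H₂)** $w_j\le w_{j+1}\le3w_j$ and $|s_j|\le w_j/3$ for $1\le j<N$.

Let $\phi_j$ and $\chi_j$ be the piecewise linear hat functions on the knots and on the nodes, respectively. Define
$$K(x,y)=\sum_{j=0}^{2N}\chi_j(x)\,\frac{2\phi_j(y)}{w_j+w_{j+1}}.\tag{2.1}$$
For $\xi_j=t_j$ this is a linear spline estimator of the type studied by Ciesielski [6]. Moving the nodes reparametrizes the target, in the spirit of Chen's modified kernels [3, 4] and of the mode-dispersion method [15].

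**LEMMA 2.2.** *Under (H₂), the kernel (2.1) is an associated kernel as $w_N\to0$. It satisfies*
$$A(x)=\sum_j\chi_j(x)\Big(\frac{d_j}3-s_j\Big),\qquad m(y)=1+\sum_j\frac{s_{j+1}-s_{j-1}}{w_j+w_{j+1}}\,\phi_j(y)\in\Big[\frac23,\frac43\Big].\tag{2.2}$$
*If $nw_1\ge1$, then for $1\le j\le N$ and $x\in[\xi_{j-1},\xi_j]$,*
$$R_{n,q}(\widetilde f_n,x)\lesssim|A(x)|+w_j^2+(nw_j)^{-1/2}.\tag{2.3}$$

**PROOF.** The function $2\phi_j/(w_j+w_{j+1})$ is a triangular density with mean $c_j:=t_j+d_j/3$. The identities
$$\sum_j\chi_j=\sum_j\phi_j=1,\qquad \sum_j\xi_j\chi_j(x)=x,\qquad 2\int\chi_j=w_j+w_{j+1}+s_{j+1}-s_{j-1}$$
give the formulas in (2.2). The bounds on $m$ follow from (H₂).

For $x\in[\xi_{j-1},\xi_j]$, the density $K(x,\cdot)$ is at most $2/w_j$. Its support is an interval that contains $x$ and has length at most $5w_j$. This verifies Definition 1.1. By Taylor's formula, the bias is at most $L|A(x)|+13Lw_j^2$.

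For i.i.d. centered variables $\zeta_i$, Rosenthal's inequality [18] states that
$$\mathbb E\Big|\frac1n\sum_i\zeta_i\Big|^q\lesssim n^{1-q}\,\mathbb E|\zeta_1|^q+(\mathbb E[\zeta_1^2]/n)^{q/2}.$$
For the centered values of $K(x,X_i)$, the right side is $\lesssim(nw_j)^{1-q}+(nw_j)^{-q/2}$. This proves (2.3). □

**EXAMPLE 2.3** (An explicit kernel with $C_n=1$). Take $N=\lceil n^{1/5}\rceil$ and
$$t_j=\xi_j=\tfrac12(j/N)^{5/3},\qquad 0\le j\le N .$$
Then (H₂) holds and $m=1$. For $x\in[t_{j-1},t_j]$ we have
$$w_j\asymp j^{2/3}N^{-5/3},\qquad |A(x)|\lesssim j^{-1/3}N^{-5/3},\qquad \max(x,\varepsilon)\asymp(j/N)^{5/3}.$$
By (2.3) and symmetry,
$$R_{n,q}(\widetilde f_n,x)\lesssim\rho_n^\circ(x):=n^{-2/5}\max(\delta(x),\varepsilon)^{-1/5}.\tag{2.4}$$
The ratio $\rho_n^\circ/\rho_n^\star$ is largest at $\delta(x)=h$, where it equals $n^{1/25}$.

## 3. Main results.

We first relate accuracy to the distance between $C_n$ and 1. We then describe the edge effects of estimators normalized by construction, and end with integrated losses.

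### 3.1. *Accuracy and the normalizing constant.*

The next proposition provides the benchmark. Its two extreme orders are classical; the interior one goes back to Rosenblatt [17].

**PROPOSITION 3.1.** *Assume (H₀) and (H₁).*

(i) *For every kernel and every $x\in[0,1]$, $R_n(\widetilde f_n,x)\gtrsim\rho_n^\star(x)$.*

(ii) *There is an associated kernel such that, for each $q\ge2$ and all $x\in[0,1]$,*
$$R_{n,q}(\widetilde f_n,x)+R_{n,q}(\widehat f_n,x)\lesssim\rho_n^\star(x).$$

We therefore define the *regret* and the *mass defect* of a kernel by
$$\Lambda_n(K)=\sup_{x\in[0,1]}\frac{R_n(\widetilde f_n,x)}{\rho_n^\star(x)},\qquad \Delta_n(K)=\sup_{f\in\mathcal F}\big(\mathbb E[(C_n-1)^2]\big)^{1/2}.$$
Our main theorem gives the exact trade-off between them.

**THEOREM 3.2.** *Assume (H₀) and (H₁). Uniformly in $\eta\ge0$,*
$$\inf\{\Lambda_n(K):\Delta_n(K)\le\eta\}\;\asymp\;\min\Big\{n^{1/25},\;1+\Big(\frac{n^{-2/5}}{\eta}\Big)^{1/9}\Big\},$$
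*where the right side is $n^{1/25}$ for $\eta=0$. This order is attained by associated kernels.*

So every estimator normalized by construction is worse at some point, by a factor of order at least $n^{1/25}$, than the normalized estimator of Proposition 3.1. The full factor is already due when $C_n-1$ is of order $n^{-19/25}$. In the other direction, the theorem fixes the rate at which $C_n$ tends to 1 for an efficient kernel.

**COROLLARY 3.3.** *Consider a sequence of kernels under (H₀) and (H₁).*

(i) *If $\Lambda_n=O(1)$, then $\Delta_n$ has exact order $n^{-2/5}$.*

(ii) *If $0<m\le c$ and $R_n(\widehat f_n,\cdot)\le c\rho_n^\star$ for a constant $c$, then $\liminf n^{2/5}\Delta_n>0$.*

**PROOF.** In (i), the lower bound is Theorem 3.2. Minkowski's inequality gives the upper bound $\Delta_n\le\Lambda_n\int\rho_n^\star$.

In (ii), the identity $\widetilde f_n-f=C_n(\widehat f_n-f)+(C_n-1)f$ yields $\Lambda_n\le c^2+(1+L)n^{2/5}\Delta_n$. If $n^{2/5}\Delta_n\to0$ along a subsequence, then $\Lambda_n$ is bounded along it, which contradicts Theorem 3.2. □

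### 3.2. *Edge effects of estimators normalized by construction.*

The obstruction comes from a balance identity. Let $K$ be an associated kernel on $[0,1]$ with $m=1$, and let $Z_x$ have density $K(x,\cdot)$. Integrating $\mathbb E(t-Z_x)_+-(t-x)_+$ over $x$ gives zero, that is,
$$\int_0^tA(x)\,dx=\int_0^t\mathbb E(Z_x-t)_+\,dx+\int_t^1\mathbb E(t-Z_x)_+\,dx .$$
If only a classical kernel acts across $t$, the right side is half its variance. Smoothing at $t$ thus requires first-order bias somewhere between the edge and $t$. This is an integrated form of the relation between drift and variance for a reversible diffusion, which underlies the estimator of Botev et al. [2].

Call $\rho:[0,1/2]\to(0,1/2]$ a *profile* if it is nonincreasing and constant on $[0,\rho(0)]$. The second condition says that the edge effect is at least as wide as it is high. A sequence of kernels *attains* the profiles $(\rho_n)$ if
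$$\sup_{x\in[0,1]}\frac{R_n(\widetilde f_n,x)}{\rho_n(\delta(x))}=O(1).$$

**THEOREM 3.4.** *Assume (H₀) and (H₁). A sequence of profiles $(\rho_n)$ is attained by kernels with $C_n=1$ if and only if there is $\kappa>0$ such that, for all large $n$,*
$$\rho_n(1/2)\ge\kappa n^{-2/5}\qquad\text{and}\qquad n^2\rho_n(x)^4\int_0^x\rho_n(y)\,dy\ge\kappa\quad\text{for }\rho_n(0)\le x\le\tfrac12 .\tag{3.1}$$
*In that case it is attained by associated kernels with $C_n=1$.*

**COROLLARY 3.5.** *Let $n^{-2/5}\le H_n\le D_n\le1/4$. Consider the profiles equal to $H_n$ on $[0,D_n]$ and to $n^{-2/5}$ beyond. They are attained with $C_n=1$ if and only if*
$$\liminf n^{1/3}H_n>0\qquad\text{and}\qquad\liminf n^{2/5}H_nD_n>0 .$$

**PROOF.** The infimum of the second expression in (3.1) is $n^2H_n^6$ on $[H_n,D_n]$. It is $n^{2/5}H_nD_n$ on $(D_n,1/2]$. □

The normalized estimator of Proposition 3.1 has an edge effect of height $n^{-1/3}$ and width $n^{-1/5}$. With $C_n=1$, that height requires a width of order $n^{-1/15}$, and that width requires a height of order $n^{-1/5}$.

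### 3.3. *$\mathbb L^p$-comparison.*

Write $\mathcal R_{n,p}(g_n)=\sup_{f\in\mathcal F}(\mathbb E\int_0^1|g_n-f|^p)^{1/p}$. By (2.4), the kernel of Example 2.3 attains the minimax rate $n^{-2/5}$ for $1\le p<5$. Hence the constraint $C_n=1$ does not affect the rate of the mean integrated squared error. At $p=5$ the two remedies separate.

**THEOREM 3.6.** *Assume (H₀) and (H₁). The normalized estimator of Proposition 3.1 satisfies $\mathcal R_{n,5}(\widehat f_n)\lesssim n^{-2/5}$, whereas*
$$\inf_{K:\,C_n=1}\mathcal R_{n,5}(\widetilde f_n)\asymp n^{-2/5}(\log n)^{1/5}.$$

## 4. Illustrative applications.

### 4.1. *Other ways to restore unit mass.*

The lower bounds for $C_n=1$ apply to the reflection estimator of Schuster [19], to histograms, and to the estimators that use a beta density in the target [13]. They hold for every deterministic choice of the smoothing parameters. Reflection with bandwidth $n^{-1/5}$ and a bounded, symmetric, compactly supported kernel has an edge effect of height and width $n^{-1/5}$. It therefore lies on the frontier of Corollary 3.5.

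Normalizing each summand, as in [5, 8], replaces $K(x,y)$ by $K(x,y)/m(y)$. The new kernel has $C_n=1$, so its regret is at least of order $n^{1/25}$, whatever the initial kernel. The same holds for $\widehat f_n$ whenever $C_n$ is non-random. On $[0,1]$, division by $C_n$ can avoid the loss only if $C_n$ depends on the sample.

### 4.2. *The beta kernel.*

Having $C_n\ne1$ does not by itself make a kernel efficient. Let $K(x,\cdot)$ be Chen's beta density with parameters $x/b+1$ and $(1-x)/b+1$. Then $\Lambda_n\gtrsim n^{1/25}$ for every bandwidth $b>0$.

To see this, put $\lambda=\max(1,\Lambda_n)$, so that $\lambda\lesssim\Lambda_n$ by Proposition 3.1. We may suppose that $\lambda\le n^{1/25}$. Since $A(x)=b(1-2x)/(1+2b)$, Lemma 5.1(a) below, applied at $x=1/4$, gives $b\lesssim\lambda h^2$. In particular $b\le h$. At $x=h$ we have
$$\mathbb E(Z_x-x)^2\le b^2+b(x+b)\le3bh,$$
so Lemma 5.1(b) gives $h^2\lambda^{-4}\lesssim bh\lesssim\lambda h^3$. Hence $\lambda\gtrsim n^{1/25}$.

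## 5. Proofs of Proposition 3.1 and of Theorems 3.2, 3.4 and 3.6.

Let $a=\min(L,1)$. The three densities
$$f_0(y)=1,\qquad f_1(y)=1+a(y-\tfrac12),\qquad f_2(y)=1+\tfrac a2(y^2-\tfrac13)$$
belong to $\mathcal F$. Let $r(x)$ be the largest root mean squared error of $\widetilde f_n(x)$ under these three, so that $r(x)\le R_n(\widetilde f_n,x)$. Put
$$\mu_0(x)=\int K(x,y)\,dy-1,\qquad \mu_i(x)=\int K(x,y)(y-x)^i\,dy\quad(i=1,2).$$

**LEMMA 5.1.** *For every kernel and every $x$ with $r(x)<\infty$, the following hold.*

(a) *$|\mu_0(x)|\le r(x)$ and $|\mu_1(x)|+\mu_2(x)\lesssim r(x)$.*

(b) *Suppose that $r(x)\le\varrho$, where $n^{-1/2}\le\varrho\le1/2$, and let $w=(128n\varrho^2)^{-1}$. Then $K(x,\cdot)$ has mass at least $1/4$ outside any interval of length $2w$.*

(c) *$r(x)\gtrsim\rho_n^\star(x)$.*

**PROOF.** Under $f_i$, the bias is $\mu_0f_i+\mu_1f_i'+\mu_2f_i''/2$. Taking $i=0,1,2$ in turn gives (a).

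For (b), the variance under $f_0$ gives
$$\int K(x,y)^2dy\le n\varrho^2+(1+\varrho)^2\le4n\varrho^2 .$$
By the Cauchy–Schwarz inequality, an interval of length $2w$ carries mass at most $1/4$. The total mass is at least $1/2$, which proves (b).

For (c), let $\varrho=\max(r(x),n^{-1/2})$. The claim is trivial if $\varrho>1/2$. Otherwise (a) and (b) give $w^2/4\le\mu_2(x)\lesssim\varrho$. Thus $\varrho\gtrsim n^{-2/5}$, and $\varrho=r(x)$ for large $n$. If $x\le1/2$, they also give
$$\frac w4\le\int K(x,y)\,y\,dy=\mu_1(x)+x\{1+\mu_0(x)\}\lesssim\varrho+x .$$
Hence $n\varrho^2(\varrho+x)\gtrsim1$, which implies $\varrho\gtrsim\{n\max(\varepsilon,x)\}^{-1/2}$. For $x>1/2$, use $1-y$ in place of $y$. □

The next lemma extends the balance identity to all kernels.

**LEMMA 5.2.** *Let $\psi$ be convex on $[0,1]$, with a Lipschitz derivative, and zero on $[1/2,1]$. Let $\varrho$ and $k\ge0$ be measurable functions on a measurable set $E$, and put $w=(128n\varrho^2)^{-1}$. Suppose that, for $x\in E$,*

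- *$\max(r(x),n^{-1/2})\le\varrho(x)\le1/2$;*
- *$[x-w(x),x+w(x)]\subset[0,1]$, and $\psi''\ge k(x)$ almost everywhere on this interval.*

*Then, with $c$ depending only on $L$,*
$$\frac18\int_Ek\,w^2\le\int_0^1(m-1)\psi+c\int_0^1|\psi'|\,r .\tag{5.1}$$

**PROOF.** Let $D(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)\ge0$. Convexity gives $0\le\psi\le|\psi'|$. By Lemma 5.1(a),
$$\int K(x,y)D(y,x)\,dy\le\int K(x,y)\psi(y)\,dy-\psi(x)+c|\psi'(x)|\,r(x).$$
This remains true when $r(x)=\infty$, with $0\cdot\infty=0$. By Tonelli's theorem, the right side integrates to the right side of (5.1).

For $x\in E$ and $|y-x|\ge w(x)$, we have $D(y,x)\ge k(x)w(x)^2/2$. By Lemma 5.1(b), the left side is then at least $k(x)w(x)^2/8$. □

Both remaining constructions start from a sequence $0<v_j\le h$ with $v_j\le v_{j+1}\le2v_j$. Let $\tau_j=v_1+\dots+v_j$, and let $N$ be the first index with $\tau_N\ge1/2$. Set
$$\theta=\frac1{2\tau_N}\in\Big[\frac12,1\Big],\qquad t_j=\theta\tau_j\quad(0\le j\le N),\tag{5.2}$$
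and extend the knots by symmetry. Then $w_j=\theta v_j$ for $1\le j\le N$.

**LEMMA 5.3.** *For $1\le\lambda\le n^{1/25}$, there is a kernel (2.1) satisfying (H₂) such that*
$$R_{n,q}(\widetilde f_n,\cdot)\lesssim\lambda\rho_n^\star\qquad\text{and}\qquad\Delta_n\lesssim n^{-2/5}\lambda^{-9}.$$

**PROOF.** Put $\gamma=\gamma_0\lambda^{-2}$ and $\ell=\lambda^{-5}/4\in[h/4,1/4]$. The absolute constant $\gamma_0\le1/32$ is fixed in Step 2, and until then no implied constant depends on it.

*Step 1: the knots.* Use (5.2) with
$$v_1=\gamma\varepsilon,\qquad v_{j+1}=v_j+v_j(\gamma h-v_j)/h .$$
Since $\gamma h-v_{j+1}=(\gamma h-v_j)(1-v_j/h)$, induction gives
$$0<\gamma h-v_{j+1}\le\gamma h\,e^{-\tau_j/h},\qquad v_j\le v_{j+1}\le(1+\gamma)v_j .$$
In particular $v_j\ge\gamma\min(\tau_j,h)/4$ and $v_j\ge\gamma\varepsilon$. The map $v\mapsto v(\gamma h-v)/h$ is $\gamma$-Lipschitz on $[0,\gamma h]$. Therefore
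$$\begin{aligned}
&\gamma\,\omega(t_j)\lesssim w_j\le\gamma h&&(1\le j\le N),\\
&0\le d_j\le3\gamma w_je^{-t_j/h}&&(1\le j<N),\\
&|d_j-d_{j-1}|\le\gamma d_{j-1}&&(2\le j<N).
\end{aligned}\tag{5.3}$$

*Step 2: the nodes.* Let $g(t)=(1-|2t/\ell-1|)_+$ be the tent of height one on $[0,\ell]$. For $1\le j<N$, put $p_j=c_{j+1}-c_{j-1}$, where $c_j=t_j+d_j/3$ as before. Then $p_j\asymp w_j$. Define
$$s_j=\frac{d_j}3-\beta g(t_j)\quad(1\le j<N),\qquad\text{with }\beta\ge0\text{ chosen so that }\sum_{j=1}^{N-1}s_jp_j=0 .\tag{5.4}$$
We have $\sum_{1\le j<N}d_jw_j\le w_N^2\le\gamma^2h^2$. All cells have length at most $\ell/8$, so $\sum_{1\le j<N}g(t_j)w_j\gtrsim\ell$. Hence
$$\beta\lesssim\gamma^2h^2/\ell .$$
Since $g(t)\le8\min(t,h)/h$ and $\ell\ge h/4$, (5.3) gives $\beta g(t_j)\lesssim\gamma^2\min(t_j,h)\lesssim\gamma w_j$. Thus $|s_j|\lesssim\gamma w_j$. Fix $\gamma_0$ so small that $|s_j|\le w_j/3$. The nodes $\xi_j=t_j+s_j$ are then increasing, and (H₂) holds.

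*Step 3: the risk.* By symmetry, take $x\in[\xi_{j-1},\xi_j]$ with $j\le N$. By (2.2) and (5.4), $|A(x)|\le\beta+w_1\chi_0(x)$. Here $\beta\lesssim\lambda h^2$ and $w_1\le\varepsilon$. The function $\chi_0$ vanishes outside $[0,\varepsilon]$, an interval on which $\rho_n^\star=\varepsilon$. Hence $|A(x)|\lesssim\lambda\rho_n^\star(x)$.

Moreover $w_j^2\le h^2\le\rho_n^\star(x)$ and $nw_1\ge1$. Since $x\le4t_j/3$, (5.3) gives $(nw_j)^{-1/2}\lesssim\lambda\rho_n^\star(x)$. The risk bound now follows from (2.3).

*Step 4: the mass.* Let $\sigma_j=s_j$ for $1\le j<N$, and $\sigma_j=0$ otherwise. By (2.2) and symmetry,
$$m(y)-1=u(y)+u(1-y),\qquad u=\sum_{j=0}^N\frac{\sigma_{j+1}-\sigma_{j-1}}{w_j+w_{j+1}}\,\phi_j .$$
Summation by parts and (5.4) give
$$\int u=0,\qquad\int y\,u(y)\,dy=-\frac12\sum_{j=1}^{N-1}s_jp_j=0 .\tag{5.5}$$

We next bound the quotients $Q_j=|\sigma_j-\sigma_{j-1}|/w_j$. Step 2 gives $Q_1\lesssim\gamma$. For $2\le j<N$, (5.3) gives
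$$Q_j\lesssim\gamma^2e^{-t_j/h}+\beta\ell^{-1}\mathbf 1_{\{t_{j-1}<\ell\}} .$$
Finally $g(t_{N-1})=0$ and $\gamma\gtrsim h^{2/5}$, so $Q_N\lesssim\gamma e^{-1/(2h)}\lesssim\gamma^2e^{-1/(4h)}$.

The $j$th increment of $\sigma$ affects only the coefficients of $\phi_{j-1}$ and $\phi_j$. It follows that
$$|u(y)|\lesssim\gamma\mathbf 1_{\{y\le3\gamma\varepsilon\}}+\gamma^2e^{-y/(2h)}+\gamma^2h^2\ell^{-2}\mathbf 1_{\{y\le2\ell\}} .$$
Using $\varepsilon\lesssim\gamma h$ and $h\lesssim\ell$, we obtain
$$\int y^2|u(y)|\,dy\lesssim\gamma^2h^2\ell,\qquad\int u^2\lesssim\gamma^4h .$$
For $f\in\mathcal F$, Taylor's formula at the two edges and (5.5) give
$$|\mathbb E[C_n]-1|=\Big|\int(m-1)f\Big|\le L\int y^2|u(y)|\,dy\lesssim\gamma^2h^2\ell .$$
Also $\operatorname{Var}(C_n)\lesssim n^{-1}\int u^2\lesssim\gamma^4h^6\lesssim(\gamma^2h^2\ell)^2$. Since $\gamma^2h^2\ell\asymp n^{-2/5}\lambda^{-9}$, the lemma follows. □

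**PROOF OF PROPOSITION 3.1.** Part (i) is Lemma 5.1(c). For (ii), take $\lambda=1$ in Lemma 5.3. By (2.2), $C_n\ge2/3$, so
$$|\widehat f_n(x)-f(x)|\le\tfrac32\big\{|\widetilde f_n(x)-f(x)|+(1+L)|C_n-1|\big\}.$$
Minkowski's inequality gives $(\mathbb E|C_n-1|^q)^{1/q}\lesssim\int\rho_n^\star\lesssim h^2\le\rho_n^\star(x)$. □

**PROOF OF THEOREM 3.2.** *Upper bound.* Let $c_0$ be the constant in the bound on $\Delta_n$ in Lemma 5.3. Put $\lambda=\max\{1,(c_0h^2/\eta)^{1/9}\}$. Use Lemma 5.3 if $\lambda\le n^{1/25}$, and Example 2.3 otherwise.

*Lower bound.* Let $\Delta_n(K)\le\eta$ and $\lambda=\max(1,\Lambda_n(K))$. Lemma 5.1(c) gives $\Lambda_n(K)\gtrsim\lambda$. We may assume that $\lambda\le n^{1/25}$.

For $4h\le t\le1/2$, apply Lemma 5.2 with
$$\psi(y)=\tfrac12(t-y)_+^2,\qquad E=[h,t-h],\qquad\varrho=\lambda h^2,\qquad k=1 .$$
Then $w=h/(128\lambda^2)$, and the left side of (5.1) is $\gtrsim th^2\lambda^{-4}$.

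Both $f_0$ and $1+a(\psi-\int\psi)$ belong to $\mathcal F$. Since $\mathbb E[C_n]-1=\int(m-1)f$, it follows that $|\int(m-1)\psi|\le2\eta/a$. Furthermore,
$$\int|\psi'|\,r\le t\lambda\int_0^t\rho_n^\star\le t\lambda(2h^3+th^2)\le2\lambda t^2h^2 .$$
Thus, for some $c_1\ge1$ depending only on $L$,
$$th^2\lambda^{-4}\le c_1(\eta+\lambda t^2h^2),\qquad4h\le t\le\tfrac12 .$$

Take $t=\lambda^{-5}/(2c_1)$. If $t<4h$, then $\lambda\gtrsim h^{-1/5}=n^{1/25}$. Otherwise the last inequality applies and gives $\eta\gtrsim h^2\lambda^{-9}$, that is, $\lambda\gtrsim(n^{-2/5}/\eta)^{1/9}$. Together with $\lambda\ge1$, this proves the lower bound. □

**PROOF OF THEOREM 3.4.** Write $\rho=\rho_n$, extend it by the value $\rho(1/2)$ beyond $1/2$, and let $I(x)=\int_0^x\rho$. In this proof, constants may also depend on $\kappa$ and on the constant $M$ below.

*Necessity.* Suppose that $m=1$ and $r(x)\le M\rho(\delta(x))$. Lemma 5.1(c) gives $\rho(1/2)\gtrsim h^2$, which is the first condition.

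Fix $t\in[\rho(0),1/2]$ and note that $I(t)\ge\rho(0)^2\ge\rho(t)^2$. If $M\rho(t)>1/2$, the second condition follows at once. If $t\ge1/4$, it follows from $I(t)\ge\rho(t)/4$ and $\rho(t)\gtrsim h^2$.

In the remaining case, put $\varrho=M\rho(t)$ and $w=(128n\varrho^2)^{-1}$. Then $w\lesssim h$, so $t+3w\le1/2$ for large $n$. Apply Lemma 5.2 with
$$\psi''=\mathbf 1_{[t,t+3w]},\qquad E=[t+w,t+2w],\qquad k=1 .$$
Since $|\psi'|\le3w\mathbf 1_{[0,t+3w]}$, we get
$$w^2\lesssim I(t+3w)\le I(t)+3w\rho(t)\le I(t)+3w\sqrt{I(t)} .$$
Hence $w^2\lesssim I(t)$, which is the second condition.

*Sufficiency.* Assume (3.1). Use (5.2) with $\xi_j=t_j$ and
$$v_1=\min\{h,\rho(0)/4\},\qquad v_{j+1}=\min\{h,\ v_j+\rho(\tau_j+2v_j)/4\}.$$
Then $v_j\le v_{j+1}\le2v_j$, so (H₂) holds and $m=1$. The second condition at $x=\rho(0)$ reads $n^2\rho(0)^6\ge\kappa$. In particular $nw_1\ge1$ for large $n$.

Let $x\in[t_{j-1},t_j]$ with $j\le N$. We bound the three terms of (2.3).

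Since $t_{i+1}\le\tau_i+2v_i$ for $i\ge1$, and $t_1\le\rho(0)$, we have $0\le d_i\le\rho(t_{i+1})$ for $0\le i<N$. Also $d_N=0$. Hence $|A(x)|\le\rho(x)$. Next, $w_j^2\le h^2\lesssim\rho(x)$.

It remains to show that $v_j\gtrsim\{n\rho(x)^2\}^{-1}$. If $v_j=h$, this is the first condition in (3.1). Suppose that $v_j<h$, so that no minimum up to index $j$ was attained at $h$. Put $z_i=\tau_i+2v_i$. For $i<j$ we have $z_{i+1}-z_i\le4v_i$, and therefore
$$I(z_{i+1})-I(z_i)\le4v_i\rho(z_i)=16v_i(v_{i+1}-v_i)\le8(v_{i+1}^2-v_i^2).$$
Also $I(z_1)\le3v_1\rho(0)=12v_1^2$. Summing over $i$ gives $I(x)\le I(z_j)\le12v_j^2$.

If $x\ge\rho(0)$, the second condition in (3.1) now gives the claim. If $x<\rho(0)$, then $\rho(x)=\rho(0)$ and
$$4v_j\ge\rho(0)\ge\frac{\sqrt\kappa}{n\rho(0)^2}.$$
The theorem follows from (2.3) and symmetry. □

**PROOF OF THEOREM 3.6.** Direct integration gives $\int(\rho_n^\star)^5\asymp n^{-2}$ and $\int(\rho_n^\circ)^5\asymp n^{-2}\log n$. The two upper bounds follow from Proposition 3.1 and (2.4), with $q=5$.

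For the lower bound, let $m=1$. Jensen's inequality gives $\|r\|_5^5\le3\,\mathcal R_{n,5}(\widetilde f_n)^5$. It therefore suffices to prove that $\|r\|_5^5\gtrsim n^{-2}\log n$, and we may assume that $\|r\|_5^5\le h$.

Let $\varrho=\max(r,h^2)$, so that $\varrho\lesssim r$ by Lemma 5.1(c). Let $E=\{x\in[2h,1/4]:r(x)\le1/2\}$. The rest of $[2h,1/4]$ has measure at most $32h$ by Markov's inequality. Hence
$$\int_E\frac{dx}x\ge\log\frac1{8h}-16\gtrsim\log n .$$

Apply Lemma 5.2 with $\psi''(y)=y^{-9/5}\mathbf 1_{[h,1/2]}(y)$ and $k(x)=(2x)^{-9/5}$. This is allowed because $w\le h/128$ on $E$. Since $|\psi'(x)|\le\frac54\max(x,h)^{-4/5}$, Hölder's inequality yields
$$n^{-2}\int_Ex^{-9/5}\varrho(x)^{-4}\,dx\lesssim\int|\psi'|\,r\lesssim\|r\|_5(\log n)^{4/5}.$$
Now write $x^{-1}=(x^{-9/5}\varrho^{-4})^{5/9}(\varrho^5)^{4/9}$. A second use of Hölder's inequality gives
$$(\log n)^{9/5}\lesssim\|\varrho\|_5^4\int_Ex^{-9/5}\varrho(x)^{-4}\,dx\lesssim n^2\|r\|_5^5(\log n)^{4/5},$$
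which is the required bound. □

## REFERENCES

[1] BERTIN, K. and KLUTCHNIKOFF, N. (2011). Minimax properties of beta kernel estimators. *Journal of Statistical Planning and Inference* **141** 2287–2297.

[2] BOTEV, Z. I., GROTOWSKI, J. F. and KROESE, D. P. (2010). Kernel density estimation via diffusion. *Annals of Statistics* **38** 2916–2957.

[3] CHEN, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis* **31** 131–145.

[4] CHEN, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics* **52** 471–480.

[5] CHERFAOUI, M., BOUALEM, M., AÏSSANI, D. and ADJABI, S. (2015). Quelques propriétés des estimateurs à noyaux gamma pour des échantillons de petites tailles. *Afrika Statistika* **10** 763–776.

[6] CIESIELSKI, Z. (1991). Asymptotic nonparametric spline density estimation. *Probability and Mathematical Statistics* **12** 1–24.

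[7] ESSTAFA, Y., KOKONENDJI, C. C. and NGÔ, T.-B.-T. (2024). Asymptotic properties of continuous associated-kernel density estimators. Preprint hal-04112846v2.

[8] GOURIÉROUX, C. and MONFORT, A. (2006). (Non) consistency of the beta kernel estimator for recovery rate distribution. CREST Working Paper 2006-31.

[9] HALLBERG SZABADVÁRY, J. (2026). A fast, closed-form bandwidth selector for the beta kernel density estimator. arXiv:2601.19553.

[10] HOFFMANN, T. and JONES, N. S. (2015). Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

[11] JONES, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing* **3** 135–146.

[12] JONES, M. C. and FOSTER, P. J. (1996). A simple nonnegative boundary correction method for kernel density estimation. *Statistica Sinica* **6** 1005–1013.

[13] JONES, M. C. and HENDERSON, D. A. (2007). Kernel-type density estimation on the unit interval. *Biometrika* **94** 977–984.

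[14] KOKONENDJI, C. C. and LIBENGUÉ DOBÉLÉ-KPOKA, F. G. B. (2018). Asymptotic results for continuous associated kernel estimators of density functions. *African Diaspora Journal of Mathematics* **21** 87–97.

[15] LIBENGUÉ DOBÉLÉ-KPOKA, F. G. B. and KOKONENDJI, C. C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika* **12** 1417–1446.

[16] OUIMET, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

[17] ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* **27** 832–837.

[18] ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* **8** 273–303.

[19] SCHUSTER, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics – Theory and Methods* **14** 1123–1136.
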